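# Learnability of Average-Reward Inverse Reinforcement Learning from a Single Demonstration

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Inverse Reinforcement Learning (IRL) under the average-reward criterion when the data are one expert trajectory and no ergodicity is assumed. We require only that optimal bias functions have span at most $H$. We determine exactly which convex reward classes can be learned from a demonstration whose length does not depend on the size of the environment.

For an optimal expert, these are the online learnable classes. In particular, monotone rewards of one real feature cannot be learned, even with known dynamics and bounded diameter. For a maximum entropy expert at temperature $\tau>0$, they are the classes that are learnable from independent samples. A class of the second kind that is not of the first kind needs a demonstration of length $\exp(\Omega(H/\tau))$. This order is attained when its fat-shattering dimension grows polynomially.

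We also show that, up to logarithms of the problem size, the optimal length at accuracy $\varepsilon$ is $H/\varepsilon$ times the fat-shattering dimension. For linear rewards in a Hilbert space it is $\Theta(H/\varepsilon^3)$.

## 1 Introduction

In IRL, a learner watches an expert act in a Markov Decision Process (MDP) and looks for a reward whose optimal policy performs as well as the expert [1, 16, 20]. Often the expert is never restarted, as with a foraging animal or the operator of a plant. Wu, Ke and Wu [17] formulated maximum entropy IRL with the average-reward criterion, which suits such data and requires no discount factor. They bound the number of iterations needed to approach a stationary point of a dual objective. Their analysis assumes uniform ergodicity and a span contraction, and they ask what happens in unichain and multichain MDPs.

Without ergodicity, a statistical question precedes the algorithmic one. A finite trajectory need not resemble the expert's long-run behavior, so it may not contain enough information to learn from.

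Existing guarantees avoid this difficulty. Zahavy et al. [18] study average-reward apprenticeship learning in ergodic MDPs, using exact samples from the expert's stationary distribution. The mean-field formulation of [2] also uses ergodicity conditions. The recent fast rates for linear rewards [15] and for regularized adversarial imitation [19] use independent episodes. Joshi et al. [10] obtain fast rates for finite reward classes in contextual bandits. In forward reinforcement learning, the bias span can replace the mixing time in optimal sample complexity bounds [21]. We show that in IRL this replacement changes both the rates and the set of learnable classes.

The closest result in learning theory is due to Dawid and Tewari [7], who prove that supervised learning under an arbitrary unknown process is equivalent to online learning. Their lower bound does not apply here. Our learner knows the dynamics, the reward determines the law of the data, and the learner is scored on a fresh run that it controls. In fact, the equivalence fails for maximum entropy experts.

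### 1.1 Main contributions

**A characterization of learnable reward classes**: A convex class is learnable from one optimal demonstration if and only if its sequential fat-shattering dimension is finite at every scale. It is learnable from one maximum entropy demonstration if and only if its ordinary fat-shattering dimension is finite at every scale (Theorem 4.3).

**A linear or exponential dependence on the span**: For online learnable classes, the dual formulation of [17] succeeds with a demonstration of length linear in $H$, at every temperature. For all other classes, every method needs length $\exp(\Omega(H/\tau))$. Maximum likelihood attains $\exp(O(H/\tau))$ for classes with polynomial fat-shattering dimension.

**Minimax rates**: For every convex class we give upper and lower bounds of order $H\,\mathrm{fat}_\varepsilon/\varepsilon$ (Theorems 3.3 and 4.1). They agree up to logarithmic factors in the bound and in the scale. For optimal experts, the characterization says exactly when the dependence on the size of the MDP can be removed.

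## 2 Background and problem setting

### 2.1 Average reward Markov decision processes

Let $F$ be a convex class of functions from a set $\mathcal X$ to $[-1,1]$. An *instance* consists of:

- finite state and action sets $\mathcal S,\mathcal A$ of arbitrary size, a kernel $P$ and an initial state $s_1$;
- a feature map $\varphi:\mathcal S\times\mathcal A\to\mathcal X$ and a known reward term $b:\mathcal S\times\mathcal A\to[-3,3]$;
- a convex set $G\subseteq F$ of candidate rewards.

The reward associated with $f$ is $r_f=b+f\circ\varphi$. We write $\|f\|=\max_{s,a}|f(\varphi(s,a))|$.

Fix a temperature $\tau\in[0,1]$ and let $u$ be uniform on $\mathcal A$. For a possibly history-dependent policy with action laws $\pi_t$, set
$$J_T(\pi,f)=\frac1T\,\mathbb E\sum_{t=1}^T\big[r_f(s_t,a_t)-\tau\,\mathrm{KL}(\pi_t\|u)\big],\qquad J=\liminf_{T\to\infty}J_T .$$
Up to a constant, this is the entropy-regularized average reward.

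**Assumption 2.1.** There is $H\ge1$ such that every $f\in G$ admits a number $\rho(f)$ and a function $V_f:\mathcal S\to[0,H]$ with
$$\rho(f)+V_f(s)=\max_p\Big\{\sum_a p(a)\,[r_f+PV_f](s,a)-\tau\,\mathrm{KL}(p\|u)\Big\}\qquad\text{for all }s .$$

This allows periodic and multichain policies. If $\tau=0$ and the diameter is at most $D$, it holds with $G=F$ and $H=8D$ [4].

We fix one solution for each $f$ and define
$$\Delta_f(s,a)=\rho(f)+V_f(s)-r_f(s,a)-PV_f(s,a).$$
For $\tau>0$, let $\pi_f(a|s)=u(a)e^{-\Delta_f(s,a)/\tau}$. For $\tau=0$, let $\pi_f$ be uniform on the actions with $\Delta_f=0$.

The quantity $D_f(p,s)=\sum_ap(a)\Delta_f(s,a)+\tau\mathrm{KL}(p\|u)$ is nonnegative and vanishes at $p=\pi_f(\cdot|s)$. For $\tau>0$ it equals $\tau\mathrm{KL}(p\|\pi_f(\cdot|s))$. Telescoping gives, from any initial state,
$$T\rho(f)-TJ_T(\pi,f)=\mathbb E\sum_{t=1}^TD_f(\pi_t,s_t)+\mathbb EV_f(s_{T+1})-V_f(s_1).\tag{1}$$
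In particular,
$$J_T(\pi,f)\le\rho(f)+H/T,\qquad J_T(\pi_f,f)\ge\rho(f)-H/T.\tag{2}$$
Thus $\rho(f)=\max_\pi J(\pi,f)$. For stationary $\pi$, the map $J(\pi,\cdot)$ is affine. It follows that $\rho$ is convex and 1-Lipschitz. Also $|\rho|\le4$ and $|\Delta_f|\le 9H$.

### 2.2 Inverse Reinforcement Learning

The learner knows the instance and observes $s_1,a_1,\dots,s_n,a_n$, generated by $\pi_{f^*}$ for an unknown $f^*\in G$. It returns a policy $\hat\pi$, possibly at random. Its *regret* is $\rho(f^*)-J(\hat\pi,f^*)$.

Let $n_F(\varepsilon,H,\tau)$ be the least $n$ such that, on every instance satisfying Assumption 2.1, some learner has expected regret at most $\varepsilon$ for all $f^*\in G$. It is infinite if there is no such $n$.

Our learners return *mixtures*: they draw $g\in G$ from a finitely supported distribution and use $\pi_g$. The value of a mixture is averaged over this draw, and its regret is always at most 4. We write optima as if they were attained; otherwise one uses arbitrarily accurate optimizers.

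Points $x_1,\dots,x_d$ are *$\alpha$-shattered* if there are numbers $w_i$ such that, for each $\epsilon\in\{\pm1\}^d$, some $f\in F$ has $\epsilon_i(f(x_i)-w_i)\ge\alpha$ for all $i$. The supremum of such $d$ is $\mathrm{fat}_\alpha$.

The sequential dimension $\mathrm{sfat}_\alpha$ is defined in the same way, except that $(x_i,w_i)$ may depend on $\epsilon_1,\dots,\epsilon_{i-1}$. These pairs then label a binary tree of depth $d$. Finiteness of $\mathrm{fat}_\alpha$ at all scales characterizes learning from independent samples [3]. Finiteness of $\mathrm{sfat}_\alpha$ characterizes online learning (see [7, 13]).

We use two published results. Throughout, $c$ and $C$ denote positive universal constants.

**Fact A** [3]. Let $\delta\in(0,1]$. If $N$ functions in $F$ are pairwise more than $\delta$ apart in the maximum norm on $M$ points, then $\log N\le C(1+\mathrm{fat}_{c\delta})\log^2(2M/\delta)$.

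**Fact B** [13]. Let
$$\mathfrak R_K=\sup_{x}\,\mathbb E\sup_{f\in F}\frac1K\sum_{k=1}^K\epsilon_kf\big(x_k(\epsilon_1,\dots,\epsilon_{k-1})\big),$$
where the supremum is over trees and the signs are independent and uniform. For any process $(X_k)$ adapted to a filtration $(\mathcal H_k)$,
$$\mathbb E\sup_{f\in F}\frac1K\sum_{k=1}^K\big(f(X_k)-\mathbb E[f(X_k)\mid\mathcal H_{k-1}]\big)\le2\mathfrak R_K.$$
Moreover, $\mathfrak R_K\to0$ if and only if $\mathrm{sfat}_\alpha<\infty$ for all $\alpha>0$.

## 3 Learning from a single demonstration

We begin with the dual formulation of [17], restricted to $G$. Let $\hat\mu$ be the empirical state-action distribution. The empirical dual problem and its policy counterpart, in the form of [16], are
$$\min_{f\in G}\big[\rho(f)-\hat\mu(r_f)\big]=\max_{\text{mixtures }\pi}\ \min_{f\in G}\big[J(\pi,f)-\hat\mu(r_f)\big].\tag{Dual IRL}$$
Equality holds by the minimax theorem, because the payoff is bi-affine on bounded finite-dimensional convex sets.

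**Theorem 3.1.** Let $n=mK$, let the demonstration come from any policy $\pi^E$, and let $\hat\pi$ solve (Dual IRL). For every $f\in G$,
$$\mathbb EJ(\hat\pi,f)\ge J_n(\pi^E,f)-H/m-2\mathfrak R_K.$$
For $\pi^E=\pi_{f^*}$, the expected regret is at most $2H/m+2\mathfrak R_K$.

The proof, in A.1, is a blocking argument.

For small classes we can do better by using the optimality of the individual actions. Define
$$L(f)=\sum_{t=1}^nD_f\big(\pi_{f^*}(\cdot|s_t),s_t\big)\ge0.$$
This is the expert's cumulative suboptimality under $f$ at the observed states. The next lemma turns this local information into a statement about the long-run gain.

**Lemma 3.2** (Midpoint inequality). Fix $f,g,h\in G$ with $\|\frac{f+g}2-h\|\le\delta$, and fix $\kappa,\beta\in(0,1]$. With probability at least $1-\beta$,
$$n\Big(\frac{\rho(f)+\rho(g)}2-\rho(h)+\delta\Big)+L(h)\le(1+\kappa)\Big[\frac{L(f)+L(g)}2+2n\delta+\frac{2H}\kappa\log\frac2\beta\Big].$$
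Both terms on the left are nonnegative.

The proof is in A.2. The lemma implies that $\rho$ is nearly affine between rewards that explain the demonstration. One policy is therefore nearly optimal for all of them, and the following algorithm finds it.

> **Algorithm 1: Minimax regret IRL**
>
> **Input:** $\delta,\zeta\in(0,\frac12]$ and a $\delta$-net $\mathcal N\subseteq G$ of size $N$ in the norm $\|\cdot\|$. Put $\ell=\log(8N^2/\zeta)$ and $R=n\delta+H\ell$.
>
> 1. **Critic step:** compute $\sum_{t\le n}\Delta_f(s_t,a_t)$ for each $f\in\mathcal N$.
> 2. **Reward step:** let $\mathcal C$ contain those $f\in\mathcal N$ whose sum is within $150R$ of the minimum.
> 3. **Actor step:** return a mixture $\hat\pi$ minimizing $\max_{f\in\mathcal C}[\rho(f)-J(\hat\pi,f)]$.

**Theorem 3.3.** Let $k=\lceil\log_2(2\delta^{-2}\log(2N))\rceil$. With probability at least $1-\zeta$, Algorithm 1 has regret at most
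$$C\big(k\delta+k^2H\ell/n\big).$$
With $\Lambda=\log(2|\mathcal S||\mathcal A|n/\delta)$, a suitable choice of $\mathcal N$ and $\zeta$ gives expected regret at most
$$C\Big(\Lambda\delta+\Lambda^4\,\frac{H(1+\mathrm{fat}_{c\delta})}n\Big).$$

The proof is in A.3.

For $\tau>0$, the size of the MDP can be removed altogether. Define the Jensen gap
$$\chi(f,g)=\frac{\rho(f)+\rho(g)}2-\rho\Big(\frac{f+g}2\Big)\ge0.$$

**Lemma 3.4** (Policy comparison). Let $\tau>0$ and $\Gamma=24e^{26H/\tau}$. For all $f,g\in G$, all $T$ and every initial state,
$$\mathbb E_{\pi_f}\sum_{t=1}^T\tau\,\mathrm{KL}\big(\pi_f(\cdot|s_t)\,\|\,\pi_g(\cdot|s_t)\big)\le\Gamma\big(\tau+T\chi(f,g)\big).$$

**Theorem 3.5.** Let $\tau>0$, $\delta\in(0,\frac12]$ and $d=1+\mathrm{fat}_{c\delta}<\infty$. There is a finite set $\mathcal N\subseteq G$, depending only on the instance and $\delta$, with the following property. If $\hat f$ maximizes the likelihood over $\mathcal N$, then $\pi_{\hat f}$ has expected regret at most
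$$e^{CH/\tau}\Big(\delta+\frac{d^2+\log n}{\delta^2n}\Big).$$

The proofs are in A.4 and A.5.

**Remark.** The gap $\chi$ does not depend on the state, so it can be bounded by comparing rewards near $s_1$. Lemma 3.4 then controls the policies wherever the expert travels. By (1), the regret in Theorem 3.5 is $\tau$ times the relative entropy rate of the recovered policy with respect to the expert.

## 4 Lower bounds and the characterization

In this section $H\ge128$, $\tau\in[0,1]$ and $\alpha\in(0,1]$. The lower bounds hold for all learners, including those that return history-dependent policies.

**Theorem 4.1.** Suppose that $n\le\frac H{8\alpha}\lfloor\mathrm{fat}_\alpha/4\rfloor$. There is a unichain instance satisfying Assumption 2.1, with two actions and $O(n+H/\alpha)$ states, on which every learner has expected regret at least $\alpha/4$ for some $f^*$.

**Theorem 4.2.** Suppose that $\mathrm{sfat}_\alpha=\infty$. For every $n$ there is a unichain instance satisfying Assumption 2.1, with two actions, on which every learner has expected regret at least
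$$\frac\alpha{768}\Big(1-ne^{-H/(32\tau)}\Big)$$
for some $f^*$. For $\tau=0$ the exponential is read as zero.

For $\tau=0$, both regret bounds also hold with $G=F$ in a communicating MDP of diameter at most $H$. The proofs are in A.6–A.9.

**Remark.** In the proof of Theorem 4.2, the state records two binary searches. In each round, a coin decides whether they move in the same direction or in opposite directions. The true reward depends on one search. The expert steers that search correctly and drags the other along a random path. A reward that depends on the other search explains the data equally well. On a fresh run, the two explanations conflict in half of the rounds.

We can now state the main result.

**Theorem 4.3.** Let $F$ be any convex class of functions with values in $[-1,1]$, and let $H\ge128$.

a) $n_F(\varepsilon,H,0)$ is finite for all $\varepsilon>0$ if and only if $\mathrm{sfat}_\alpha<\infty$ for all $\alpha>0$.

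b) For each $\tau\in(0,1]$, $n_F(\varepsilon,H,\tau)$ is finite for all $\varepsilon>0$ if and only if $\mathrm{fat}_\alpha<\infty$ for all $\alpha>0$.

c) If every $\mathrm{sfat}_\alpha$ is finite, then $n_F(\varepsilon,H,\tau)\le C_{F,\varepsilon}H$ for all $\tau\in[0,1]$. If instead $\mathrm{sfat}_\alpha=\infty$ for some $\alpha$, then for $\tau>0$ and $\varepsilon<\alpha/1536$,
$$n_F(\varepsilon,H,\tau)\ge\tfrac12e^{H/(32\tau)}.$$

d) If $\mathrm{fat}_\alpha$ is bounded by a polynomial in $1/\alpha$, then $n_F(\varepsilon,H,\tau)\le(e^{H/\tau}/\varepsilon)^{C_F}$ for $\tau>0$ and $\varepsilon\le\frac12$.

*Proof.* If every $\mathrm{sfat}_\alpha$ is finite, Fact B gives $K$ with $\mathfrak R_K\le\varepsilon/4$. Theorem 3.1 with $m=\lceil4H/\varepsilon\rceil$ proves the upper bounds in a) and c). Theorem 4.2 proves the lower bounds in a) and c). Theorem 3.5 with $\delta=\frac\varepsilon2e^{-CH/\tau}$ proves d) and sufficiency in b). Theorem 4.1 proves necessity in b). ∎

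**Corollary 4.4.** For sufficiently small $\varepsilon$, the following rates hold. The first three rows hold for all $\tau\in[0,1]$, and $\tilde\Theta$ hides logarithms of $d/\varepsilon$.

| Reward class | $n_F(\varepsilon,H,\tau)$ |
|---|---|
| Linear, parameters and features in the unit ball of $\mathbb R^d$, $d\ge4$ | $\tilde\Theta(H\min\{d,\varepsilon^{-2}\}/\varepsilon)$ |
| The same in an infinite-dimensional Hilbert space | $\Theta(H/\varepsilon^3)$ |
| Unit Hölder ball of order $s$ on $[0,1]^d$, with $s,d$ fixed | $\tilde\Theta(H\varepsilon^{-1-d/s})$ |
| Nondecreasing functions on $[0,1]$, $\tau>0$, $\varepsilon$ fixed | $\exp(\Theta(H/\tau))$ |
| Nondecreasing functions on $[0,1]$, $\tau=0$ | $\infty$ |

*Proof.* For linear rewards, $\mathrm{fat}_\alpha\ge\min\{d,\lfloor\alpha^{-2}\rfloor\}$, $\mathfrak R_K\le K^{-1/2}$ and $\log N\le d\log(3/\delta)$. For Hölder balls, $\log N=O(\delta^{-d/s})$ by [12], and disjoint bump functions give $\mathrm{fat}_\alpha=\Omega(\alpha^{-d/s})$. Apply Theorem 3.1, Theorem 3.3 with $\zeta=\varepsilon/8$, and Theorem 4.1 with $\alpha=5\varepsilon$.

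Nondecreasing functions have $\mathrm{fat}_\alpha=O(1/\alpha)$, while binary search over thresholds gives $\mathrm{sfat}_1=\infty$. Apply Theorems 4.2 and 4.3. ∎

**Remark.** With independent samples from the expert's long-run distribution, standard uniform convergence learns both the Hilbert class and the monotone class from $O(\varepsilon^{-2})$ samples. Thus ergodicity cannot be dropped for free. The second row also shows that (Dual IRL) is minimax optimal, up to constants, for the Hilbert class.

## 5 Discussion

We have characterized the convex reward classes for which average-reward IRL is possible from one demonstration under a span bound alone. Entropy regularization strictly enlarges this family, but the additional classes have an exponential cost.

Our results concern demonstration length. The dynamics are known, and we make no claim about running time or about the iterates of the mirror descent method of [17]. We work with finite MDPs, although Theorem 4.3 is uniform in their size. For $\tau>0$, the lower bounds impose the span condition on a subclass $G$, as the definition of an instance permits. It remains open to find the exact size-independent rate for every online learnable class and to treat nonconvex classes.

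## Appendix A

### A.1 Proof of Theorem 3.1

Split the trajectory into $K$ blocks of length $m$, with empirical distributions $\mu_k$. Let $X_k$ be the feature at an independent, uniformly chosen time in block $k$. Let $\mathcal H_{k-1}$ contain the trajectory through the first state of block $k$ and the times chosen in earlier blocks.

Put $\bar\mu_k=\mathbb E[\mu_k\mid\mathcal H_{k-1}]$. Let $c_k$ be the conditional expectation of the average of $\tau\mathrm{KL}(\pi^E_t\|u)$ over block $k$. By (2),
$$\bar\mu_k(r_g)\le\rho(g)+c_k+H/m\qquad\text{for all }g\in G.$$
The value $v$ of (Dual IRL) therefore satisfies
$$-v\le\frac Hm+\frac1K\sum_kc_k+\frac1K\sum_k(\mu_k-\bar\mu_k)(b)+\sup_{g\in G}\frac1K\sum_k(\mu_k-\bar\mu_k)(g\circ\varphi).$$
The third term has mean zero. The mean of $g(X_k)$ is $\mu_k(g\circ\varphi)$ given the trajectory, and $\bar\mu_k(g\circ\varphi)$ given $\mathcal H_{k-1}$. By Jensen's inequality and Fact B, the last term has mean at most $2\mathfrak R_K$.

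Finally, $J(\hat\pi,f)\ge\hat\mu(r_f)+v$ and $\mathbb E[\hat\mu(r_f)-\frac1K\sum_kc_k]=J_n(\pi^E,f)$. This proves the first claim, and (2) gives the second. ∎

### A.2 Proof of Lemma 3.2

Put
$$j=\frac{\rho(f)+\rho(g)}2-\rho(h),\qquad W=\frac{V_f+V_g}2-V_h,\qquad e=\frac{r_f+r_g}2-r_h.$$
Then $|W|\le H$ and $|e|\le\delta$. Since $\rho$ is convex and 1-Lipschitz, $j\ge-\delta$. By the definition of $\Delta$,
$$\frac{\Delta_f+\Delta_g}2-\Delta_h=j+W-PW-e.\tag{3}$$

Write $D_{f,t}=D_f(\pi_{f^*}(\cdot|s_t),s_t)$, and let $\bar e_t$ be the mean of $e(s_t,\cdot)$ under the expert. Average (3) over the expert's action. The conditional mean of $W(s_{t+1})-W(s_t)$ is then $d_t=d_t^+-d_t^-$, where
$$d_t^+=j+\delta+D_{h,t}\ge0,\qquad d_t^-=\tfrac12(D_{f,t}+D_{g,t})+\delta+\bar e_t\ge0.$$

Let $y=2H/\kappa$ and $Y_t=y+H-W(s_t)\in[y,(1+\kappa)y]$. The conditional mean of $Y_{t+1}$ is $Y_t-d_t\le Y_te^{-d_t/Y_t}$. Hence $Y_{t+1}\exp(\sum_{i\le t}d_i/Y_i)$ is a positive supermartingale. By Markov's inequality, with probability at least $1-\beta$,
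$$\frac{\sum_td_t^+}{(1+\kappa)y}-\frac{\sum_td_t^-}y\le\sum_{t=1}^n\frac{d_t}{Y_t}\le\log\frac2\beta .$$
Multiplying by $(1+\kappa)y$ and using $\bar e_t\le\delta$ proves the lemma. ∎

### A.3 Proof of Theorem 3.3

Let $\xi_t=(\Delta_f-\Delta_{f^*})(s_t,a_t)$ and $\hat L(f)=\sum_t\xi_t$.

**Lemma A.1.** For fixed $f\in G$, with probability at least $1-2\beta$,
$$|\hat L(f)-L(f)|\le L(f)/2+72H\log(1/\beta).$$

*Proof.* Let $\mathbb E_t$ condition on the history through $s_t$. We have $\mathbb E_t\xi_t=D_{f,t}$ and $|\xi_t|\le18H$. We claim that $\mathbb E_t\xi_t^2\le36H\,D_{f,t}$.

For $\tau=0$, this follows from $\xi_t\ge0$. For $\tau>0$, we have $\mathbb E_te^{-\xi_t/\tau}=1$. The inequality $e^{-x}-1+x\ge x^2/(2+|x|)$ then gives $D_{f,t}\ge\mathbb E_t[\xi_t^2/(2\tau+|\xi_t|)]$, which proves the claim.

Take $\lambda=1/(72H)$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$\mathbb E_te^{\pm\lambda(\xi_t-D_{f,t})}\le e^{\lambda D_{f,t}/2}.$$
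Apply Markov's inequality to the two resulting supermartingales. ∎

*Step 1: the set $\mathcal C$.* Fix $f^\circ\in\mathcal N$ within $\delta$ of $f^*$. For each pair in $\mathcal N$, fix an element of $\mathcal N$ within $\delta$ of its midpoint, which we call the rounded midpoint. With $\beta=\zeta/(4N^2)$, apply:

- Lemma A.1 to each element of $\mathcal N$;
- Lemma 3.2 with $\kappa=1/k$ to each pair and its rounded midpoint;
- Lemma 3.2 with $\kappa=1$ to $(f^*,f^*,f^\circ)$.

All conclusions hold together with probability at least $1-\zeta$, and we work on this event. Since $L(f^*)=0$, we get $L(f^\circ)\le4R$ and then $\hat L(f^\circ)\le78R$. Also $\hat L\ge-72R$ on $\mathcal N$. Hence $f^\circ\in\mathcal C$. Every $f\in\mathcal C$ has $\hat L(f)\le228R$, and so $L(f)\le600R$.

*Step 2: averages of $M=2^k$ elements.* We iterate the midpoint inequality, as in the theory of approximately convex functions [9]. Place any $f_1,\dots,f_M\in\mathcal C$ at the leaves of a binary tree. Label each internal node by the rounded midpoint of its children.

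Let $\bar L_i$ and $\bar\rho_i$ be the averages of $L$ and $\rho$ at height $i$, and put
$$S_i=\bar L_i+n(\bar\rho_0-\bar\rho_i+i\delta).$$
The second term is nonnegative. Averaging Lemma 3.2 over one level therefore gives
$$S_i\le(1+1/k)(S_{i-1}+2n\delta+2kH\ell).$$
Thus $S_k\le3(600R+2kn\delta+2k^2H\ell)$. The root is within $k\delta$ of $Z=\frac1M\sum_if_i$, so
$$\frac1M\sum_i\rho(f_i)-\rho(Z)\le\frac{S_k}n\le C\Big(k\delta+\frac{k^2H\ell}n\Big).\tag{4}$$

*Step 3: arbitrary averages.* Let $q$ be a distribution on $\mathcal C$ with mean $f_q$, and draw the $f_i$ independently from $q$. By convexity $Z\in G$, so some $g\in\mathcal N$ has $\Pr(\|Z-g\|\le\delta)\ge1/N$.

Changing one $f_i$ changes $\|Z-g\|$ by at most $2/M$. McDiarmid's inequality gives
$$\Pr\big(\|Z-g\|\le\mathbb E\|Z-g\|-\delta\big)\le e^{-M\delta^2/2}\le\frac1{2N}.$$
Hence $\mathbb E\|Z-g\|\le2\delta$. Jensen's inequality gives $\|f_q-g\|\le2\delta$, and so $\mathbb E\|Z-f_q\|\le4\delta$. Taking expectations in (4),
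$$\mathbb E_q\rho-\rho(f_q)\le C(k\delta+k^2H\ell/n).\tag{5}$$

*Step 4: conclusion.* By the minimax theorem, the value of the actor step is $\max_q[\mathbb E_q\rho-\rho(f_q)]$. So (5) bounds the regret of $\hat\pi$ under $f^\circ$. Passing to $f^*$ adds at most $2\delta$.

For the last claim, take $\zeta=1/(2n)$ and let $\mathcal N$ be a maximal set whose pairwise distances exceed $\delta$. Fact A gives $\ell\le C(1+\mathrm{fat}_{c\delta})\Lambda^2$. The bound $N\le(3/\delta)^{|\mathcal S||\mathcal A|}$ gives $k\le C\Lambda$. ∎

### A.4 Proof of Lemma 3.4

Let $h=(f+g)/2$ and $\chi=\chi(f,g)$, and let $W$ be as in A.2. Exponentiating (3), in which now $e=0$ and $j=\chi$, gives
$$\sqrt{\pi_f\pi_g}\;e^{-PW/\tau}=\pi_h\,e^{-(\chi+W)/\tau}.\tag{6}$$

Consider one step $(s,a,s')$ under $\pi_f$, conditionally on $s$. Put
$$\omega=\sqrt{\pi_g(a|s)/\pi_f(a|s)},\qquad Y=e^{-(W(s)+H)/\tau},\qquad Y'=e^{-(W(s')+H)/\tau}.$$
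Then $\mathbb E\omega^2=1$, and $Y,Y'\in[\gamma,1]$ with $\gamma=e^{-2H/\tau}$. Summing (6) over $a$ and using Jensen's inequality gives $\mathbb E[\omega Y']\ge e^{-\chi/\tau}Y\ge(1-\chi/\tau)Y$. Consequently,
$$0\le\mathbb E(Y'-\omega Y)^2\le\mathbb EY'^2-Y^2+2\chi/\tau.\tag{7}$$
In particular $\mathbb EY'^2-Y^2\ge-2\chi/\tau$, and therefore
$$\mathbb E(Y'^2-Y^2)^2=\mathbb EY'^4-Y^4-2Y^2(\mathbb EY'^2-Y^2)\le\mathbb EY'^4-Y^4+4\chi/\tau.\tag{8}$$
We also have, pointwise,
$$\gamma^2(\omega-1)^2\le2(Y'-\omega Y)^2+2(Y'-Y)^2\le2(Y'-\omega Y)^2+\frac{(Y'^2-Y^2)^2}{2\gamma^2}.$$
The right sides of (7) and (8) telescope along the trajectory. It follows that
$$\mathbb E\sum_{t=1}^T(\omega_t-1)^2\le6\gamma^{-4}(1+T\chi/\tau).$$

Finally, $1/\omega\le e^{9H/\tau}$. Bounding relative entropy by the chi-square divergence gives
$$\mathrm{KL}(\pi_f\|\pi_g)\le\mathbb E\big[(1-\omega)^2(1+1/\omega)^2\big]\le4e^{18H/\tau}\,\mathbb E(\omega-1)^2.$$
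The last two displays prove the lemma. ∎

### A.5 Proof of Theorem 3.5

*The net.* Put $m=\lceil H/\delta\rceil$ and $\eta=\delta e^{-9Hm/\tau}$. Let $\nu$ be the law of $\varphi(s_t,a_t)$ under the uniform policy from $s_1$, with $t$ uniform on $\{1,\dots,m\}$. Let $\mathcal N\subseteq G$ be a maximal set whose distinct elements satisfy $\nu(|f-g|>\delta)>\eta$. Its size $N$ is finite because the MDP is finite.

Suppose that $N\ge3$, and draw $\lceil2\log N/\eta\rceil$ points from $\nu$. A given pair fails to differ by more than $\delta$ on this sample with probability at most $N^{-2}$. So some sample separates all pairs, and Fact A gives
$$\log N\le Cd\big(H^2/(\tau\delta)+\log\log N\big)^2.$$
Since $(\log x)^2\le C\sqrt x$ for $x\ge1$, we conclude that
$$\log N\le Cd^2H^4/(\tau\delta)^2.\tag{9}$$
This bound is trivial for $N\le2$.

*Approximation.* By maximality, some $f^\circ\in\mathcal N$ has $\nu(|f^*-f^\circ|>\delta)\le\eta$. Define $\nu_f$ like $\nu$, but with the policy $\pi_f$. Since $\pi_f\le e^{9H/\tau}u$, we have $\nu_f\le e^{9Hm/\tau}\nu$. Thus $\nu_f(|f^*-f^\circ|)\le3\delta$ for every $f\in G$.

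Let $h=(f^*+f^\circ)/2$. For $f\in\{f^*,f^\circ\}$, (2) gives
$$\rho(f)\le J_m(\pi_f,f)+\delta\le J_m(\pi_f,h)+\tfrac52\delta\le\rho(h)+4\delta.$$
Hence $\chi(f^*,f^\circ)\le4\delta$, and Lemma 3.4 gives
$$\mathbb EL(f^\circ)\le\Gamma(1+4n\delta).\tag{10}$$

*Estimation.* Put $\beta=1/(nN)$ and $\ell=\log(2nN)$. For each $f\in\mathcal N$, apply Lemma A.1. Also apply Lemma 3.2 to $f^*$, $f$ and their exact midpoint, with $\kappa=1$ and tolerance zero. All conclusions hold with probability at least $1-3/n$.

The estimator $\hat f$ minimizes $\hat L$ over $\mathcal N$. On this event, therefore,
$$L(\hat f)\le3L(f^\circ)+288H\ell,\qquad n\chi(f^*,\hat f)\le L(\hat f)+4H\ell.$$
Now apply Lemma 3.4 along the trajectory of $\pi_{\hat f}$ and let $T\to\infty$. By (1), the regret of $\pi_{\hat f}$ is at most $\Gamma\chi(\hat f,f^*)$. Using (10), its expectation is at most
$$3\Gamma^2(4\delta+1/n)+292\,\Gamma H\ell/n+12/n.$$
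Substitute (9), and absorb powers of $H$ and $1/\tau$ into $e^{CH/\tau}$. ∎

### A.6 Proof of Theorem 4.1

Both lower bounds use the optimality of planning with the posterior mean reward [14]. Give $f^*$ a finitely supported prior, and let $\bar f$ be its posterior mean. For any policy, $J(\pi,\cdot)$ is concave, being a liminf of affine maps. So every learner satisfies
$$\mathbb E[\text{regret}]\ge\mathbb E[\rho(f^*)-\rho(\bar f)].\tag{11}$$

The action set is $\{\pm1\}$. Choosing $y\in\{\pm1\}$ for a payoff $yx$ has regularized value $\psi(x)=\tau\log\cosh(x/\tau)$, read as $|x|$ when $\tau=0$. This function is even and convex. It satisfies $0\le\psi(x)\le|x|$, and $\psi(x)\ge x/2$ for $x\ge2$.

Let $m=\lfloor H/(4\alpha)\rfloor\ge H/(8\alpha)$, $A=\alpha m$ and $t=\lceil n/m\rceil$. By hypothesis there are $4t$ shattered points. Write them as $x_{i,y}$, with $i\le2t$ and $y=\pm1$, and write their witnesses as $w_{i,y}$.

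On these points, the convex hull of the shattering functions has support function at least $v\mapsto\langle w,v\rangle+\alpha\|v\|_1$. It therefore contains $w+[-\alpha,\alpha]^{4t}$. For each $\sigma\in\{\pm1\}^{2t}$, choose $f_\sigma\in F$ with $f_\sigma(x_{i,y})=w_{i,y}+\alpha y\sigma_i$. Let $G$ be the convex hull of these functions.

The MDP runs in rounds of $m$ steps. Each round begins with a uniformly random context $i\le 2t$, except that the first context is 1. The first action $y$ of the round fixes the feature $x_{i,y}$ and the term $b=-w_{i,y}$ for all $m$ steps. The other actions have no effect. The state records $i$, $y$ and a counter. Every policy returns to the initial state, so the MDP is unichain.

An element of $G$ pays $\alpha yv_i$ per step, for some $v\in[-1,1]^{2t}$. Put
$$\rho=\frac1{2tm}\sum_i\psi(Av_i).$$
Let $V(s)$ be the optimal regularized reward in the rest of the round, minus $\rho$ for each remaining step. The mean of $V$ at the start of a round is zero, so $(\rho,V)$ solves the Bellman equation. Since $|V|\le2A\le H/2$, Assumption 2.1 holds after a shift of $V$.

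Let $\sigma$ be uniform. The expert's behavior in context $i$ depends only on $\sigma_i$, and at most $t$ contexts are observed. So $\bar f$ has $v_i=0$ in at least half of the contexts. Since $A\ge2$, (11) is at least $\psi(A)/(2m)\ge\alpha/4$. ∎

### A.7 Proof of an auxiliary lemma

Let $\Sigma_N$ be the simplex of nondecreasing vectors in $[-1,1]^N$.

**Lemma A.2.** If $F$ is convex and $\mathrm{sfat}_\alpha=\infty$, then for every $N$ there are $x_1,\dots,x_N$ and $w\in\mathbb R^N$ such that
$$\{(f(x_1),\dots,f(x_N)):f\in F\}\supseteq w+\tfrac\alpha8\Sigma_N.$$

The extraction of approximate thresholds below is a form of the Shelah–Hodges argument [8]; see [5, 6, 11] for real-valued versions. We then use convexity to make the values exact.

*Proof.* A *copy* of depth $k$ in a binary tree is a node together with copies of depth $k-1$ in its left and right subtrees. Copies in a shattered tree are shattered.

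If the nodes are colored, the largest depths of monochromatic copies, summed over the colors, add up to at least the depth of the tree. To see this, apply induction to the subtree of the root that has the smaller such depth in the root's color. The root increases that depth by one. So, for a fixed number of colors, sufficiently deep trees contain arbitrarily deep monochromatic copies.

Let $\delta=\alpha/(8(N+1))$, and fix a rounding of $[-1,1]$ to finitely many values with error at most $\delta$. Start with $F$ and a sufficiently deep shattered tree. At stage $i$, choose any $f_i$ in the current class and color the nodes by its rounded values. Pass to a deep monochromatic copy, with color $a_i$ and root $(x_i,w_i)$.

- If $w_i\ge a_i$, keep the positive subtree and the functions with $f(x_i)\ge w_i+\alpha$.
- Otherwise, keep the negative subtree and the functions with $f(x_i)\le w_i-\alpha$.

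The remaining class shatters the remaining tree. We obtain arbitrarily long sequences with
$$|f_i(x_j)-a_i|\le\delta\quad(j\ge i),\qquad|f_i(x_j)-a_j|\ge\alpha\quad(j<i).$$
By the pigeonhole principle and Ramsey's theorem, pass to $N+1$ indices for which all $a_i$ equal one value $a$, and all $f_i(x_j)$ with $j<i$ round to one value $a'$. Then $\gamma=|a-a'|/2\ge\alpha/4$.

Restrict these $N+1$ functions to the first $N$ points, reversing the order of the points if $a'>a$. The resulting vectors lie within $\delta$, in the maximum norm, of the vertices of $\bar a\mathbf 1+\gamma\Sigma_N$, where $\bar a=(a+a')/2$. Let $\mathcal K$ be their convex hull.

The simplex $\Sigma_N$ contains the cube of radius $1/(N+1)$ centered at the vector $z$ with $z_j=-1+2j/(N+1)$. Since $\delta\le\gamma/(2(N+1))$, the support functions satisfy
$$h_{\mathcal K}(v)\ge\langle\bar a\mathbf 1,v\rangle+\gamma h_{\Sigma_N}(v)-\delta\|v\|_1\ge\langle\bar a\mathbf 1+\tfrac\gamma2z,v\rangle+\tfrac\gamma2h_{\Sigma_N}(v).$$
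So $\mathcal K$ contains a translate of $\frac\gamma2\Sigma_N$. This set contains $\frac\alpha8\Sigma_N$ because $0\in\Sigma_N$. ∎

### A.8 Proof of Theorem 4.2

Put $\lambda=\alpha/32$, $m=\lfloor H/\alpha\rfloor$, $A=\lambda m$ and $k=\lceil n/(6m)\rceil$. Then $2\le H/64\le A\le H/32$.

*Step 1: the rewards.* A hypothesis is a pair $(z,\theta)\in\{1,2\}\times\{1,\dots,2^k\}$. Let $e_j(\theta)=1$ if $\theta>j$, and $e_j(\theta)=-1$ otherwise.

Apply Lemma A.2 with $N=4(2^k+1)$. Split the points into four consecutive groups, indexed by $(i,\sigma)\in\{1,2\}\times\{\pm1\}$. Name the points of a group $x(i,\sigma,j)$, for $0\le j\le2^k$, in the order that makes $\sigma e_j(\theta)$ nondecreasing. This order does not depend on $\theta$.

Give the four groups the offsets $-\frac34,-\frac14,\frac14,\frac34$. Adding $\frac14\sigma\mathbf 1\{i=z\}e_j(\theta)$ to the offsets produces a vector in $\Sigma_N$. Hence there are $f_{z,\theta}\in F$, and numbers $w'(i,\sigma,j)\in[-1,1]$ that do not depend on the hypothesis, such that
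$$f_{z,\theta}(x(i,\sigma,j))=w'(i,\sigma,j)+\lambda\sigma\mathbf 1\{i=z\}e_j(\theta).$$
Let $G$ be the convex hull of these functions. Wherever a feature is used, set $b=-w'$.

For an integer interval $I=(l,l']$ with midpoint $\bar l$, write $I^-=(l,\bar l]$ for its left half. Define
$$g_I(\theta)=1-2\cdot\mathbf 1\{\theta\in I^-\}=e_0(\theta)-e_l(\theta)+e_{\bar l}(\theta).$$

*Step 2: the dynamics.* A cycle consists of $k$ rounds of $6m$ steps. A round begins with two dyadic intervals $I_1,I_2$ and a fresh fair coin $\epsilon\in\{\pm1\}$, all recorded in the state. At the start of a cycle, $I_1=I_2=(0,2^k]$. The initial state is the start of a cycle with $\epsilon=1$.

The first action $y$ of the round determines $y_1=y$ and $y_2=\epsilon y$. The other actions have no effect. Let $l_i$ and $\bar l_i$ be the left endpoint and midpoint of $I_i$. The round spends $m$ steps on each of the six features
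$$x(i,y_i,0),\qquad x(i,-y_i,l_i),\qquad x(i,y_i,\bar l_i),\qquad i=1,2.$$
Its total reward under $f_{z,\theta}$ is therefore $A\,y_z\,g_{I_z}(\theta)$.

Afterwards, $I_i$ is replaced by its left half if $y_i=-1$ and by its right half otherwise. A new cycle begins after $k$ rounds. Every policy returns to the initial state, so the MDP is unichain.

*Step 3: the span bound on all of $G$.* Let $f\in G$ be the mean of a distribution $q$ over hypotheses. Write $p_i=q(z=i)$ and $q_i(I)=q(z=i,\theta\in I)$. A round pays
$$yA(v_1+\epsilon v_2),\qquad v_i=p_i-2q_i(I_i^-)\in[-p_i,p_i].$$
Before the coin is tossed, its expected regularized reward is at most
$$\Psi(v_1,v_2)=\tfrac12\psi(A(v_1+v_2))+\tfrac12\psi(A(v_1-v_2)).$$
The function $\Psi$ is even and convex in each argument. Hence $\Psi(v_1,v_2)\le\Psi^*:=\Psi(p_1,p_2)$.

Let $U$ be the optimal regularized reward over the last $j$ rounds of a cycle, from given intervals and before the coin is tossed. We claim that
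$$j\Psi^*-4A\le U\le j\Psi^*.\tag{12}$$
The upper bound was just shown.

For the lower bound, choose $y$ in every round from the law that is optimal for the payoff $yA(p_1+\epsilon p_2)$. This earns at least $\Psi^*-2A\sum_iq_i(I_i^-)$ in expectation in that round. Write $\psi'(x)=\tanh(x/\tau)$, or $\operatorname{sign}(x)$ when $\tau=0$. Then
$$\mathbb Ey_1=\tfrac12\big[\psi'(A)+\psi'(A(p_1-p_2))\big]\ge0,\qquad\mathbb Ey_2=\tfrac12\big[\psi'(A)-\psi'(A(p_1-p_2))\big]\ge0.$$
So each left half is discarded with probability at least $\frac12$. The nonincreasing quantity $q_i(I_i)$ therefore falls by at least $\frac12q_i(I_i^-)$ in expectation in each round. It follows that the expected sum of $q_i(I_i^-)$ over the remaining rounds is at most $2p_i$. The total loss is at most $4A$, which proves (12).

Let $U_0$ be the value of a whole cycle, and put $\rho=U_0/(6mk)$. Let $V(s)$ be the optimal regularized reward in the rest of the cycle, minus $\rho$ for each remaining step. The mean of $V$ at the start of a cycle is zero, so $(\rho,V)$ solves the Bellman equation. By (12),
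$$\Psi^*-4A/k\le6m\rho\le\Psi^*,\qquad|U-6mj\rho|\le4A.\tag{13}$$
Each one-step reward, and $\rho$ itself, has absolute value at most $\lambda$. So the rest of the current round contributes at most $12A$ to $|V|$. Hence $|V|\le16A\le H/2$, and Assumption 2.1 holds after a shift of $V$.

*Step 4: the expert.* Under $f_{z,\theta}$, every round has value $\psi(A)$, whatever the intervals and the coin. Thus $\rho(f_{z,\theta})=\psi(A)/(6m)$, and the continuation value does not depend on $y$. The expert chooses $y_z=g_{I_z}(\theta)$, except for independent errors of probability
$$p_e=\frac1{1+e^{2A/\tau}}\le e^{-H/(32\tau)}.$$
For $\tau=0$ there are no errors. The actions that have no effect are uniform.

*Step 5: the regret.* Let $(z,\theta)$ be uniform, and first suppose that the expert makes no errors. Then $\theta\in I_z$ throughout the first cycle, which contains the whole demonstration. The successive values of $y_z$ are the binary digits of $\theta-1$, written as signs. They are independent, uniform and independent of the coins.

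The observed action is $y_z$ if $z=1$, and $\epsilon y_z$ if $z=2$. In both cases the actions are independent uniform signs, independent of the coins. The demonstration is therefore independent of $z$.

The posterior consequently has $p_1=p_2=\frac12$. By (13), $6m\rho(\bar f)\le\Psi(\frac12,\frac12)=\psi(A)/2$. By (11), the expected regret is at least
$$\frac{\psi(A)}{12m}\ge\frac\lambda{24}=\frac\alpha{768}.$$

For the actual expert, the joint law of the hypothesis and the data dominates $(1-p_e)^k$ times the error-free law. Regret is nonnegative and $(1-p_e)^k\ge1-np_e$. This proves the theorem. ∎

### A.9 Bounded diameter

Let $\tau=0$ and take either construction above. For each state $s'$, add an action, available everywhere, that moves to $s'$ with probability $1/H$ and otherwise stays in place. Give it $b=-3$ and any feature. The new MDP has diameter at most $H$.

For $f$ in the original set $G$, the uniform policy on the original actions earns zero, so $\rho(f)\ge0$. Each new action satisfies
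$$r_f+PV_f-V_f\le-2+1<\rho(f).$$
Thus $(\rho(f),V_f)$ still solves the Bellman equation, and the expert never uses a new action. The law of the data and the right side of (11) are unchanged. The lower bounds therefore persist, also when the candidate set is enlarged to $F$. ∎
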